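# Condensation and entropy jumps in integer linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solutions $n\in\{0,\dots,L\}^N$ of random homogeneous linear equations with independent symmetric coefficients $0,\pm1$ and, on average, $c$ variables per equation. Colabrese, De Martino, Leuzzi and Marinari predicted a Van der Waals phase diagram for every $L$, simpler than that of K-SAT. We prove that at large $c$ this picture cannot be extended beyond Boolean variables. For fixed $L$ we compute the quenched entropy in a narrow window around the threshold where dense solutions disappear, in the limit $N\to\infty$ followed by $c\to\infty$. For $L\ge2$ the window contains a condensed phase, whose cluster weights converge in the same limit to a Poisson–Dirichlet law with an explicit parameter. For $L\ge3$ and every sufficiently large fixed $c$, the entropy density jumps at the threshold.

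## 1. Introduction

Phase transitions in random constraint satisfaction problems are usually read from the solution entropy. In the simplest case two phases compete and the one with larger entropy prevails. The order parameter jumps while the entropy stays continuous, like the free energy of a Van der Waals fluid.

The scenario predicted for K-SAT is richer [1]. The solutions split into clusters, condense on a few clusters with Poisson–Dirichlet weights, and finally disappear while their entropy is still positive. The random energy model [2] and the random subcube model [3] are solvable prototypes. Condensation has been proved for graph colouring with many colours [4] and for regular NAE-SAT with long clauses [5, 6]. For K-SAT itself see [7].

Integer linear problems have appeared to be simpler. Colabrese, De Martino, Leuzzi and Marinari [8] studied sparse homogeneous systems in variables $0,\dots,L$. Their saddle point calculations give a Van der Waals diagram for each $L$. They contrasted this with K-SAT and asked whether the difference reflects a general feature of the problem, such as convexity. For dense Gaussian integer programs, over a wide range of parameters, Altschuler, Ascoli and Perkins [9] proved that the first moment gives the threshold and that typical solutions are isolated. We know of no earlier result on condensation in the ensemble of [8].

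We show that the K-SAT scenario occurs inside that ensemble when the connectivity $c$ is large. Apart from unused variables, the entropy of a cluster then comes mainly from equations containing two variables that occur nowhere else. Near $n=0$, such a pair can move only if its coefficients have opposite signs. Near a dense solution it has between $1$ and $L+1$ possible values. The comparison of these contributions has three outcomes, for $L=1$, $L=2$ and $L\ge3$.

The effect is exponentially small in $c/\log c$, and we do not locate the threshold to that accuracy. Instead we prove a sharp bound on the loss caused by one equation, and measure all quantities from the threshold.

Section 2 defines the model and states the results. Section 3 computes the quenched entropy, and Section 4 determines the cluster weights. Two local limit estimates are proved in the Appendix.

## 2. The model

Fix $L\ge1$ and put $q=L+1$ and $\Omega=\{0,\dots,L\}^N$. The equations are
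$$\xi_\mu\cdot n=\sum_{j=1}^N\xi_{\mu j}n_j=0,\qquad \mu=1,\dots,M. \tag{1}$$
The coefficients are independent. Each equals $+1$ with probability $c/2N$, equals $-1$ with the same probability, and is otherwise zero. The parameter $\alpha$ of [8] is $N/M$. Let $\mathcal S_M\subset\Omega$ be the solution set and let
$$s(M)=N^{-1}\,\mathbb E\log|\mathcal S_M|.$$

Join two solutions if their Hamming distance is at most $N/c$. The connected components are the *clusters*. The cluster of $0$ is called *dilute* and the others *dense*. The number of dense clusters is $\mathcal N_M$.

Throughout, $c$ is large in terms of $L$, and $N$ is large in terms of $c$. Constants $C$ and $O(\cdot)$ never depend on $c$ or $N$.

- "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $c$.
- The symbol $o(1)$ denotes a quantity that vanishes under $\lim_{c\to\infty}\limsup_{N\to\infty}$, in probability if it is random.
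- An $o(1)$ estimate holds *w.h.p.* if, for every $\varepsilon>0$ and all large $c$, its error is w.h.p. at most $\varepsilon$.

Let $W$ be a uniformly chosen term of the list $1,2,\dots,q,\dots,2,1$, which has $2L+1$ terms. For $x\ge0$ define
$$\phi(m)=\log\mathbb EW^m,\qquad F(x)=\inf_{0<m\le1}\frac{x+\phi(m)}m,\qquad x_c=\phi'(1)-\phi(1).$$
By convexity $F(0)=\phi'(0)$. For $0<x<x_c$ the minimiser $m(x)\in(0,1)$ solves $m\phi'(m)-\phi(m)=x$, and $F(x)=\phi'(m(x))$. For $x\ge x_c$ it is $m(x)=1$, and $F(x)=x+\phi(1)$.

**Theorem 1.** *Fix $L\ge1$. For all large $c$ there are integers*
$$M_*=M_*(N,c,L)=\frac{2N\log q}{\log c+O(1)}$$
*such that w.h.p. dense clusters exist at $M_*$ and do not exist at $M^*=M_*+\lceil N^{2/3}\rceil$. Put*
$$d=\frac{cM_*}N,\qquad s_0=e^{-d}\log q,\qquad \kappa=\frac{cd}2e^{-2d},\qquad M(x)=M_*-\Big\lfloor\frac{2x\kappa N}{\log c}\Big\rfloor .$$
*For every fixed $x\ge0$,*
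$$s(M(x))=s_0+\kappa\big[\max\{F(x),\tfrac12\log q\}+o(1)\big].$$
*At $M^*$, and at $M(x)$ for fixed $x<0$, the entropy is $s_0+\kappa[\frac12\log q+o(1)]$.*

The Poisson–Dirichlet law $\mathrm{PD}(m,0)$ is the law of the ranked points of a Poisson process of intensity $u^{-1-m}du$ on $(0,\infty)$, divided by their sum.

**Theorem 2.** *Fix $L\ge2$ and $0<x<x_c$ with $F(x)>\frac12\log q$. Take $M=M(x)$ and $m=m(x)$, and let $N\to\infty$ and then $c\to\infty$. The ranked relative sizes of the clusters converge in law to $\mathrm{PD}(m,0)$. The fraction of coordinates on which two independent uniform solutions agree has limiting law, averaged over the disorder,*
$$m\,\delta_{1/q}+(1-m)\,\delta_1 .$$
*For $L\ge2$ and fixed $x\ge x_c$, the largest relative size is $o(1)$.*

The phase diagram therefore depends on the position of $\frac12\log q$ relative to $F(0)$ and $F(x_c)$:

| $L$ | $F(0)$ | $\frac12\log q$ | $F(x_c)$ |
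|---|---|---|---|
| 1 | $\frac13\log2$ | $\frac12\log 2$ | $\frac12\log2$ |
| 2 | 0.497 | 0.549 | 0.674 |
| 3 | 0.710 | 0.693 | 0.932 |

For $L=1$ the dilute branch of the limiting profile takes over exactly where condensation would begin. For $L=2$ the dense phase condenses first, and the branches cross afterwards.

For every $L\ge3$ the dense branch stays above the dilute one until it disappears. Indeed, $F(0)>\frac12\log q$ is equivalent to $(q!)^2>q^{q+1/2}$. This holds at $q=4$ and persists by induction, because $(1+1/q)^{q+1/2}<3$. Hence, for $L\ge3$ and each sufficiently large fixed $c$,
$$\liminf_{N\to\infty}\,[s(M_*)-s(M^*)]>0,\qquad\text{although}\qquad (M^*-M_*)/N\to0 .$$
Monotone functions that converge to a continuous limit converge locally uniformly. So the entropy has no continuous limit as a function of $\alpha$. In particular, it is not given by any formula $\max_r f(r,\alpha)$ with $f$ jointly continuous and $r$ in a compact set.

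## 3. The disorder average

Put
$$M_a=\frac{2N\log q}{\log c},\qquad A(M)=N\log q-\frac M2\log c,\qquad d_M=\frac{cM}N .$$

### 3.1 Annealed bounds for $n_j=0,\dots,L$

Let $z$ be an integer vector with at least $\delta N$ nonzero entries, and suppose that a random row $\xi$ meets its support $K$ times. The Erdős–Littlewood–Offord bound and Jensen's inequality give, for every $t$,
$$\mathbb P(\xi\cdot z=t)\le\mathbb E(1+K)^{-1/2}\le(c\delta)^{-1/2}. \tag{2}$$

The *pattern* of vectors $n^1,\dots,n^k$ at coordinate $j$ is $(n_j^1,\dots,n_j^k)$. If $k$ linearly independent patterns each occur at least $\delta N$ times, then
$$\mathbb P(\xi\cdot n^1=\dots=\xi\cdot n^k=0)\le(c\delta)^{-k/2}. \tag{3}$$
To see this, fix the entries of $\xi$ outside these $k$ classes of coordinates. The equations then determine the sum of $\xi$ over each class, and (2) applies to these independent sums.

As in coding theory [10], a set of columns is a *stopping set* if no row meets it exactly once. Let $D$ be the union of all stopping sets of size at most $4N/c$. Its *components* are obtained by joining columns that share a row.

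**Lemma 1.** *There is $\delta_0=\delta_0(L)>0$ such that, for $M_a/2\le M\le2M_a$, the following hold except with probability exponentially small in $N$.*

*(a) $D$ is a stopping set and $|D|\le e^{-d_M/2}N$.*

*(b) Its components of size at least three contain at most $e^{-5d_M/2}N$ columns in total.*

*(c) Two solutions either agree outside $D$ or differ in more than $\delta_0N$ coordinates.*

The clusters are therefore the classes of solutions that agree outside $D$.

*Proof.* In this proof write $d$ for $d_M$, which is of order $c/\log c$. For a set of $\delta N$ columns put $\lambda=c\delta$, and let $K_\mu$ count the entries of row $\mu$ in the set.

(a) For $\lambda\le4$, the expected number of stopping sets of size $\delta N$ is at most
$$\exp\{\delta N[\log(e/\delta)-0.99\,de^{-\lambda}]\}.$$
This is exponentially small for $e^{-d/2}\le\delta\le4/c$. For $\lambda\le0.1$ use $\log(e/\delta)\le1+d/2$, and otherwise use $\log(e/\delta)=O(\log c)$. Unions of stopping sets are stopping sets, and $2e^{-d/2}<4/c$. Taking unions one at a time proves (a).

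(b) The union of the components in question is a stopping set with $\sum_\mu(K_\mu-1)_+\ge\frac23\delta N$. For $\delta\le e^{-d/2}$ put $v=1/(d\lambda)\ge1$. Then
$$\mathbb E\big[v^{(K_\mu-1)_+}\mathbf 1_{K_\mu\ne1}\big]\le e^{-\lambda}+\lambda^2v\le1-\lambda+2\lambda/d .$$
By Markov's inequality, the expected number of such sets is at most
$$\big[e^{3-d}(cd)^{2/3}\delta^{-1/3}\big]^{\delta N}.$$
This is exponentially small when $\delta\ge e^{-5d/2}$.

(c) The support of a difference of solutions is a stopping set, so it lies in $D$ if its size is at most $4N/c$. By (2), the expected number of kernel vectors in $\{-L,\dots,L\}^N$ with support of size $\delta N$ is at most
$$(2eL/\delta)^{\delta N}(c\delta)^{-M/2}.$$
For $4/c\le\delta\le c^{-1/2}$ this is at most $\exp(CNc^{-1/2}\log c)\,2^{-M}$. For $\delta\ge c^{-1/2}$ the second factor is at most $q^{-N/4}$. It suffices to choose $\delta_0$ so that $(2eL/\delta_0)^{\delta_0}\le q^{1/8}$. ∎

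Call $n$ *balanced* if $|\sum_jn_j-LN/2|\le\delta_0N/4$. Call a pair of vectors *poor* if the pattern $(0,1)$ occurs fewer than $N/(2q^2)$ times.

**Lemma 2.** *(a) There is $\gamma=\gamma(L)\in(0,\frac14\log q]$ such that, for $M\le2M_a$, the following hold except with exponentially small probability. At most $e^{A(M)-\gamma N}$ unbalanced solutions have more than $\delta_0N$ nonzero entries. At most $e^{2A(M)-2\gamma N}$ poor pairs of balanced solutions are at distance more than $\delta_0N$.*

*(b) Fix $k$ and suppose that $M/M_a=1+o(1)$. W.h.p., for any $k$ solutions in distinct dense clusters, every pattern has frequency $q^{-k}+o(1)$.*

*Proof.* Let $n,n'$ be balanced and at distance more than $\delta_0N$. The positive and negative parts of $n-n'$ both have sum at least $\delta_0N/4$. So some pattern $(a,b)$ with $a>b$, and some pattern $(a',b')$ with $a'<b'$, each occur at least $N/C$ times. These patterns are linearly independent. By (3), the pair solves (1) with probability at most $(C/c)^M$.

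By Hoeffding's inequality, unbalanced vectors and poor pairs have proportion at most $e^{-3\gamma N}$ in $\Omega$ and $\Omega^2$, for a suitable $\gamma$. Since $C^M=e^{O(N/\log c)}$, part (a) follows from (2) and Markov's inequality.

For (b), consider tuples to which (3) applies with $\delta$ independent of $c$. Each solves (1) with probability at most $q^{-kN}e^{o(1)N}$. By Hoeffding's inequality and a union bound, w.h.p. all those that solve it have pattern frequencies $q^{-k}+o(1)$.

This settles $k=1$, by Lemma 1(c). Dense solutions are thus balanced, so the first paragraph settles $k=2$. For general $k$, the case $k=2$ shows that
$$N^{-1}n^i\cdot n^l=\tfrac14L^2+\sigma^2\mathbf 1_{i=l}+o(1),\qquad \sigma^2=\frac{q^2-1}{12}. \tag{4}$$
This matrix has least eigenvalue at least $\sigma^2/2$. The patterns whose frequency exceeds a small constant $\delta(k,L)$ must therefore span $\mathbb R^k$, and (3) applies again. ∎

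### 3.2 The quenched case: adding one equation

A typical new equation keeps a fraction of order $c^{-1/2}$ of the dense solutions. The following lemma, proved in the Appendix, gives the lower bound. Call a probability measure $\nu$ on $\Omega$ *diffuse* if two independent samples form a poor pair with probability at most $1/N$.

**Lemma 3.** *There is $C_1=C_1(L)$ with the following property. Let $\nu$ be diffuse and $c/2\le k\le2c$. Let $(i_l,\tau_l)_{l\le k}$ be a list of positions and signs. At most two of these pairs are prescribed, and the others are independent and uniform. Then, for $1\le u\le c/C_1$,*
$$\mathbb P\Big(\nu\Big\{n:\sum_l\tau_ln_{i_l}=0\Big\}<c^{-1/2}e^{-C_1u}\Big)\le C_1e^{-u}.$$

The failure probability does not vanish with $N$. A linear number of rows may thus be exceptional, and any one of them might destroy all dense solutions. We rule this out by comparing the addition of a row with the deletion of columns. The truncated logarithm below follows Talagrand's treatment of the perceptron [11]. Related comparisons between adding constraints and fixing variables appear in [12, 13].

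For $0\le U\le N\log q$ and $\mathcal T\subset\Omega$, let $V_U(\mathcal T)$ be the largest total mass of a function $\omega:\mathcal T\to[0,1]$ that gives mass at most $e^U$ to every Hamming ball of radius $N/c$. This quantity is monotone and subadditive in $\mathcal T$. Under the conclusions of Lemma 1,
$$V_U(\mathcal S_M)=\sum_{\text{clusters }\Gamma}\min\{|\Gamma|,e^U\}. \tag{5}$$
Define
$$y(M)=\max\{A(M)-\gamma N/2,\ U+2\log N\},\qquad Y_U(M)=\max\{\log V_U(\mathcal S_M),\ y(M)\}.$$

**Proposition 4.** *For $M\le2M_a$,*
$$\|Y_U(M)-Y_U(M+1)\|_2\le\tfrac12\log c+C,\qquad \operatorname{Var}Y_U(M)\le M\log^2c .$$

*Proof.* For a deterministic set $J$ of columns, let $Y(J,M)$ be $Y_U(M)$ with the extra constraint $n_J=0$. Put
$$R=\max\|Y(J,M)-Y(J,M+1)\|_2,\qquad K=\max\|Y(J,M)-Y(J\cup\{i\},M)\|_2 .$$
The maxima run over all $J$, $i$ and $M\le2M_a$. Both differences are nonnegative.

*A column costs at most its rows.* Condition on column $i\notin J$ and delete the $\Delta$ rows that contain it. The variable $n_i$ becomes free, so the enlarged solution set consists of $q$ isometric slices. By subadditivity, passing to the slice $n_i=0$ loses at most $\log q$. Now restore the $\Delta$ rows. On this slice they act as independent random rows. Therefore
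$$K\le\log q+\|\Delta\|_2R\le\log q+cR. \tag{6}$$

*The optimal weights are diffuse.* Fix $J$ and $M$, and put $V=V_U(\mathcal S_M\cap\{n_J=0\})$. Let $\mathcal G$ be the event that $\log V>y(M)$, that the conclusions of Lemma 2(a) hold, and that those of Lemma 1 hold if $M\ge M_a/2$. On $\mathcal G$, let $\nu=\omega/V$ for an optimal $\omega$.

A ball of radius $\delta_0N$ centred at a solution has $\nu$-mass at most $N^{-2}$. For $M\ge M_a/2$, this holds because the ball meets only one cluster and $V\ge N^2e^U$. For smaller $M$, the ball has at most $q^{N/8}$ points while $V\ge q^{3N/8}$. The bound applies in particular to the ball centred at $0$. Since $V\ge e^{A(M)-\gamma N/2}$, Lemma 2(a) now shows that $\nu$ is diffuse.

*Ordinary rows.* Let the new row $\xi$ have support $I$ of size $k$. Put
$$X=Y(J,M)-Y(J,M+1),\qquad X_I=Y(J,M)-Y(J\cup I,M).$$
Always $X\le CN$. Outside $\mathcal G$ we have $X\le\frac12\log c$, except with exponentially small probability. On $\mathcal G$, restricting $\omega$ gives $X\le-\log\nu\{\xi\cdot n=0\}$.

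Call the row *exceptional* if $\mathcal G$ holds and either $k\notin[c/2,2c]$ or $\nu\{\xi\cdot n=0\}<c^{-1/2}e^{-c}$. Given $k$, the row is a uniform list conditioned to have distinct positions, and this conditioning has probability tending to one. By Lemma 3, non-exceptional rows contribute at most $C$ to $\|(X-\frac12\log c)_+\|_2$.

Setting $n_I=0$ satisfies the new row, so $X\le\frac12\log c+X_I$ in every case. Consequently
$$\|X\|_2\le\tfrac12\log c+C+\|X_I\mathbf 1_{\rm exc}\|_2. \tag{7}$$

*Exceptional rows.* For deterministic $I$, telescoping gives $\|X_I\|_2\le|I|K$. The degrees $k\notin[c/2,2c]$ therefore contribute at most $e^{-c/C}K^2$ to $\mathbb E[X_I^2\mathbf 1_{\rm exc}]$.

Fix $k\in[c/2,2c]$ and a prime $T\in[c^6,2c^6]$. Fill an array indexed by $\{1,\dots,k\}\times\mathbb F_T$ with independent uniform pairs of a position and a sign. Each of the $T^3$ polynomials $P$ of degree at most two over $\mathbb F_T$ selects a list, namely the entries at $(l,P(l))$. Two such lists share at most two cells.

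Let $I_P$ be the set of positions in the list of $P$. Let $B_P$ be the event that $\mathcal G$ holds and that the linear form of this list vanishes on $\nu$-mass less than $c^{-1/2}e^{-c}$. Condition on the first $M$ rows and on the list of $P$. By Lemma 3, the probability that some other $B_{P'}$ occurs is at most $T^3C_1e^{-c/C_1}\le\frac12$.

The events "$B_P$ alone occurs" are disjoint. Moreover $X_{I_P}\le X_{I_{\rm all}}$, where $I_{\rm all}$ is the set of all positions in the array. Hence
$$\tfrac12T^3\,\mathbb E[X_{I_P}^2\mathbf 1_{B_P}]\le\mathbb EX_{I_{\rm all}}^2\le(kT)^2K^2 .$$
Thus $\mathbb E[X_{I_P}^2\mathbf 1_{B_P}]\le8c^{-4}K^2$. Conditioning on distinct positions at most doubles this, so $\|X_I\mathbf 1_{\rm exc}\|_2\le5c^{-2}K$.

Equations (6) and (7) now give
$$R\le\tfrac12\log c+C+5c^{-2}(\log q+cR),$$
which proves the first claim. The second follows from the Efron–Stein inequality, deleting one row at a time. ∎

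### 3.3 The quenched case: number and sizes of the clusters

**The threshold.** Define $M_*$ as the least $M$ with $\mathbb EY_0(M)\le N^{2/3}$.

The expected number of solutions with more than $\delta_0N$ nonzero entries is at most $q^N(c\delta_0)^{-M/2}$. By (5), this gives $M_*\le2N\log q/(\log c-C)$. In the other direction, a constant weight function gives $Y_0(0)\ge N\log q-(N/c)\log(eLc)$. Proposition 4 then yields $M_*\ge2N\log q/(\log c+C)$.

From now on $M=M_*+O(\kappa N)$. In this range Lemma 2(b) applies and $y(M)=U+2\log N$. By Proposition 4, $\mathbb EY_0(M_*)\ge N^{2/3}-\log c$. Chebyshev's inequality and (5) give, w.h.p.,
$$\tfrac12N^{2/3}\le\log\mathcal N_{M_*}\le2N^{2/3}. \tag{8}$$

When rows are added, clusters shrink or disappear but never split. A dense cluster can survive a row only if the row meets $D$ or annihilates a fixed representative of the cluster. This has probability at most $ce^{-d_M/2}+(c\delta_0)^{-1/2}$. Thus, conditionally on the present rows,
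$$\mathbb P(\text{a given dense cluster survives }j\text{ more rows})\le(C/\sqrt c)^{j}. \tag{9}$$
Equations (8) and (9) prove the assertions of Theorem 1 about the existence of dense clusters. They also give, for fixed $x\ge0$ and w.h.p.,
$$\log\mathcal N_{M(x)}=(x+o(1))\kappa N. \tag{10}$$
Here the upper bound comes from Proposition 4. The lower bound comes from (9), because w.h.p. some cluster survives until $M_*$.

**Cluster sizes.** Call a row a *twin row* if it meets $D$ in exactly two columns and these occur in no other row. On a cluster $\Gamma$, the remaining terms of a twin row $\mu$ have a constant sum $t$. Let $w(t)$ be the number of values of the pair that satisfy the row, and put $w_\mu(\Gamma)=w(t)$. The function $w$ runs through $1,2,\dots,q,\dots,2,1$ on $2L+1$ consecutive integers of $[-2L,2L]$, and vanishes elsewhere.

W.h.p. there are $(1+o(1))\kappa N$ twin rows. To see this, count the rows containing exactly two columns of degree one. Their expected number is $(1+o(1))M(ce^{-d})^2/2=(1+o(1))\kappa N$. The count is concentrated, since changing one column changes it by at most two. Every twin row is counted, because a third column of degree one would also lie in $D$. A counted row that is not a twin row has its two columns in a component of size at least three. Lemma 1(b) makes these negligible.

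For $f:\{1,\dots,q\}\to\mathbb R$ put
$$H_f(\Gamma)=\frac1{\kappa N}\sum_{\mu\text{ twin}}f(w_\mu(\Gamma)).$$
A cluster is a product over the components of $D$, which are of three kinds.

- Components of size one are the empty columns. W.h.p. they number $Ne^{-d}+o(1)\kappa N$, since $d_M-d=O(c\kappa)$.
- Components of size two belong to twin rows, unless their columns share two rows. The expected number of the latter is bounded in $N$.
- Larger components contain $o(1)\kappa N$ columns.

So w.h.p., uniformly over all clusters,
$$\log|\Gamma|=Ns_0+\kappa N\,[H_{\log}(\Gamma)+o(1)]. \tag{11}$$
In the dilute cluster $t=0$. There $w_\mu=q$ if the two signs are opposite and $w_\mu=1$ otherwise. The signs are independent of the supports, so w.h.p.
$$H_{\log}(\text{dilute cluster})=\tfrac12\log q+o(1). \tag{12}$$

**Removing a twin row.** Let $D'$ be the set $D$ of the first $M-1$ rows. Let $\mathcal E$ be the event that row $M$ meets $D'$ in exactly two columns, both empty in the earlier rows. The counts above give $\mathbb P(\mathcal E)=(1+o(1))\kappa N/M$. This does not vanish as $N\to\infty$, so w.h.p. statements survive conditioning on $\mathcal E$.

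On $\mathcal E$ the set $D'$ is still a stopping set, so $D=D'$. Row $M$ is then a twin row, and the other twin rows are unchanged. By exchangeability, row $M$ is a twin row with probability $(1+o(1))\kappa N/M$. It follows that
$$\frac1{\kappa N}\,\mathbb E\sum_{\mu\text{ twin}}\Phi_\mu=\mathbb E[\Phi_M\mid\mathcal E]+o(1) \tag{13}$$
for every uniformly bounded function $\Phi_\mu$ of the system and a marked row that is invariant under relabelling the rows. We set such functions to zero when there is no dense cluster.

Write $\mathbb P',\mathbb E'$ for conditioning on $\mathcal E$, on the first $M-1$ rows, and on the two entries of row $M$ in $D'$. The entries outside $D'$ keep their original law. For a dense cluster $\Gamma$ of $\mathcal S_{M-1}$, let $t_\Gamma$ be the sum of the corresponding terms. Row $M$ multiplies $|\Gamma|$ by $w(t_\Gamma)/q^2$.

The Appendix shows that w.h.p., for fixed $k$ and uniformly over distinct dense clusters and integers $|t_i|\le2L$,
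$$\mathbb P'(t_{\Gamma_1}=t_1,\dots,t_{\Gamma_k}=t_k)=(1+o(1))\,c^{-k/2}\,\mathbb EQ^k. \tag{14}$$
Here $Q$ is a bounded, strictly positive random variable whose law depends only on $L$.

**Lemma 5.** *Fix $x\ge0$ and $f$. At $M=M(x)$,*
$$\Lambda_x(f):=\frac1{\kappa N}\log\sum_{\Gamma\text{ dense}}e^{\kappa NH_f(\Gamma)}\le x+\log\mathbb Ee^{f(W)}+o(1),$$
*with equality if $x>2\max|f|$. At $M_*$, the average of $H_{\log}$ over the dense clusters is $\phi'(0)+o(1)$.*

*Proof.* Let $\nu_f$ be the probability measure on dense clusters proportional to $e^{\kappa NH_f}$. Let $\nu'_f$ be its analogue for the first $M-1$ rows. Suppose first that $x>2\max|f|$ or that $f=0$. By (10) or (8), w.h.p. every atom of $\nu'_f$ is at most $1/N$.

By (14), every mixed moment of order $k$ of the variables
$$\sqrt c\,\nu_f'\{\Gamma:t_\Gamma=t\},\qquad |t|\le2L,$$
tends to $\mathbb EQ^k$. Repeated clusters contribute only $O(c^{k/2}/N)$. These variables therefore converge jointly in law to $(Q,\dots,Q)$.

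On $\mathcal E$, the measure $\nu_f$ is $\nu'_f$ restricted to $w(t_\Gamma)>0$ and reweighted by $e^{f(w(t_\Gamma))}$. Since $Q>0$, the $\nu_f$-average of any $g(w_M(\Gamma))$ converges in probability to
$$\bar g=\mathbb E[g(W)e^{f(W)}]\big/\mathbb Ee^{f(W)}.$$
Apply (13) with $\Phi_\mu=|\nu_f(g(w_\mu))-\bar g|$. It gives
$$\mathbb E|\nu_f(H_g)-\bar g|=o(1).$$
The choice $x=0$, $f=0$, $g=\log$ proves the last assertion.

The estimate is uniform when $f$ is replaced by $uf$ with $0\le u\le1$. Integrate $\partial_u\Lambda_x(uf)=\nu_{uf}(H_f)$ and use (10) at $u=0$. This proves the equality.

For general $x$, choose $x'>\max\{x,2\max|f|\}$ and add rows from $M(x')$ to $M(x)$. A twin row remains a twin row, with the same $w_\mu$, unless a new row hits one of its two columns. The expected fraction affected is $O(c\kappa)$. Both systems have $(1+o(1))\kappa N$ twin rows, so $H_f$ changes by $o(1)$, uniformly over the surviving clusters. By (9) and Markov's inequality,
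$$\Lambda_x(f)\le\Lambda_{x'}(f)-(x'-x)+o(1).\qquad∎$$

### 3.4 The quenched entropy

Let $Z^{\rm d}$ be the number of solutions in dense clusters at $M(x)$. We claim that, for $x\ge0$,
$$\log Z^{\rm d}=Ns_0+\kappa N[F(x)+o(1)]. \tag{15}$$
For $0<m\le1$ we have $(Z^{\rm d})^m\le\sum_{\Gamma\text{ dense}}|\Gamma|^m$. Equation (11) and Lemma 5 with $f=m\log$ give the upper bound. At $x=0$, the last assertion of Lemma 5 gives the lower bound.

Let $x>0$. Fix $0<m<m(x)$ and $x'>x+4\log q$, and put
$$\Sigma=x+\phi(m)-m\phi'(m)>0,\qquad U=Ns_0+\kappa N\phi'(m).$$
At $M(x')$, the equality in Lemma 5 holds for $f=\beta\log$ with $0\le\beta\le2$. Chernoff's bound, with $\beta$ slightly above and below $m$, shows that $\nu_{m\log}$ concentrates on clusters with $H_{\log}=\phi'(m)+o(1)$. Hence at least $\exp\{\kappa N[x'-x+\Sigma+o(1)]\}$ clusters satisfy $\log|\Gamma|=U+o(1)\kappa N$. By (5),
$$Y_U(M(x'))\ge U+\kappa N[x'-x+\Sigma+o(1)].$$
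The increment and variance bounds of Proposition 4 then give
$$Y_U(M(x))\ge U+\kappa N[\Sigma+o(1)].$$
This exceeds the truncation level, so the same bound holds for $\log V_U(\mathcal S_{M(x)})$. Since $Z^{\rm d}\ge V_U-e^U$, we obtain
$$\log Z^{\rm d}\ge Ns_0+\kappa N[\phi'(m)+\Sigma+o(1)].$$
Letting $m\uparrow m(x)$ proves (15).

It remains to add the dilute cluster, using (11) and (12). For $M\ge M^*$ it is w.h.p. the only cluster. The variable $(\log|\mathcal S_M|-Ns_0)/(\kappa N)$ is always $O(1/\kappa)$, and by (10) and (11) it is w.h.p. $O(1)$. Since $N\to\infty$ first, we may take expectations. This proves Theorem 1. ∎

## 4. Cluster weights of single instances

We now prove Theorem 2. We compute the effect of a twin row in two ways and compare the answers. The idea of identifying Poisson–Dirichlet weights through concentration and invariance under reweighting comes from spin glass theory [14, 15]. Here the reweighting is supplied by the equations themselves.

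Fix $x>0$ and put $m=m(x)$. All clusters in this section are dense, and $p_\Gamma=|\Gamma|/Z^{\rm d}$. In both cases of Theorem 2 we have $F(x)>\frac12\log q$, so the dilute cluster has relative size $o(1)$.

**The twin rows of a typical solution.** Put $\pi(v)=\mathbb P(W=v)\,v^me^{-\phi(m)}$. For any $g$ and any real $\eta$,
$$\sum_\Gamma|\Gamma|e^{\eta\kappa NH_g(\Gamma)}\le\Big(\sum_\Gamma|\Gamma|^me^{m\eta\kappa NH_g(\Gamma)}\Big)^{1/m}.$$
Since $F(x)=(x+\phi(m))/m$, Lemma 5, (11) and (15) give
$$\frac1{\kappa N}\log\sum_\Gamma p_\Gamma e^{\eta\kappa NH_g(\Gamma)}\le\frac1m\log\pi(e^{m\eta g})+o(1)=\eta\,\pi(g)+O(\eta^2)+o(1).$$
Chernoff's bound, with small $\eta$ of both signs, yields
$$\mathbb E\sum_\Gamma p_\Gamma|H_g(\Gamma)-\pi(g)|=o(1). \tag{16}$$

**Adding a twin row.** Work under $\mathbb P'$. Let $a_\Gamma$ be the cluster sizes in $\mathcal S_{M-1}$, and put $b_\Gamma=a_\Gamma w(t_\Gamma)$ and $S=\sum_\Gamma b_\Gamma$. Then $p_\Gamma=b_\Gamma/S$. Define
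$$\Theta(\lambda)=c^{-1/2}\sum_\Gamma\sum_t\big(1-e^{-\lambda a_\Gamma w(t)}\big).$$
W.h.p. there are at least $N$ clusters. So for each fixed $B>0$ there is $\lambda_B$ with $\Theta(\lambda_B)=B$.

For fixed $r\ge0$ we have, uniformly over $\lambda\le\lambda_B$, distinct $\Gamma_1,\dots,\Gamma_r$ and $|t_i|\le2L$,
$$\mathbb E'\Big[\prod_{i\le r}\mathbf 1_{t_{\Gamma_i}=t_i}\prod_{\Gamma\ne\Gamma_1,\dots,\Gamma_r}e^{-\lambda b_\Gamma}\Big]=(1+o(1))\,c^{-r/2}\,\mathbb E\big[Q^re^{-Q\Theta(\lambda)}\big]. \tag{17}$$
To prove this, expand the second product in the variables $1-e^{-\lambda b_\Gamma}\in[0,1]$. Its partial sums are alternately upper and lower bounds. Each cluster contributes $O(c^{-1/2})$ to $\Theta$, so by (14) the term of order $j$ has expectation
$$(-1)^jc^{-r/2}\big(\Theta(\lambda)^j\,\mathbb EQ^{r+j}/j!+o(1)\big).$$
The limiting series converges uniformly because $Q$ is bounded. Its sum is at least $\mathbb E[Q^re^{-BQ}]>0$, which gives (17).

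Fix $r\ge1$ and positive integers $k_2,\dots,k_r$ with sum $\ell$. For $z>0$ and $w(t)>0$ put
$$\Psi_t(z)=\mathbb E'\sum_{\Gamma_1,\dots,\Gamma_r\text{ distinct}}\mathbf 1_{t_{\Gamma_1}=t}\,\frac{a_{\Gamma_1}b_{\Gamma_2}^{k_2}\cdots b_{\Gamma_r}^{k_r}}{(S-b_{\Gamma_1}+za_{\Gamma_1})^{\ell+1}} .$$
We claim that $\Psi_t(z)$ is independent of $t$, up to $o(1)$.

Put $\beta=\min\{1,z/q\}$ and $T=S-b_{\Gamma_1}+za_{\Gamma_1}$, so that $T\ge\beta S$. The numerators of the contributing terms sum to at most $S^{\ell+1}$. Hence $\Psi_t(z)\le\beta^{-\ell-1}$. Insert
$$T^{-\ell-1}=\frac1{\ell!}\int_0^\infty\lambda^\ell e^{-\lambda T}d\lambda .$$
Sum over the values of $t_{\Gamma_2},\dots,t_{\Gamma_r}$ and apply (17). The contribution of $\lambda\le\lambda_B$ is then independent of $t$, up to a factor $1+o(1)$. The remaining contribution is at most
$$(2/\beta)^{\ell+1}\,\mathbb E'e^{-\beta\lambda_BS/2}\le(2/\beta)^{\ell+1}\big(\mathbb Ee^{-BQ}+o(1)\big)^{\beta/2},$$
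by Jensen's inequality and (17) with $r=0$. Letting $B\to\infty$ proves the claim. Write $\Psi(z)$ for the average of $\Psi_t(z)$ over $t$ and over the conditioning.

**The scaling relation.** Define
$$G(z)=\mathbb E\sum_{\Gamma_1,\dots,\Gamma_r\text{ distinct}}\frac{p_{\Gamma_1}p_{\Gamma_2}^{k_2}\cdots p_{\Gamma_r}^{k_r}}{(1-p_{\Gamma_1}+zp_{\Gamma_1})^{\ell+1}} .$$
For $v\in\{1,\dots,q\}$, apply (13) to this sum with the extra factor $\mathbf 1_{w_\mu(\Gamma_1)=v}$. Evaluate the left side by (16) and the right side by the claim just proved. The result is
$$\pi(v)G(z)=(2L+1)\,\mathbb P(W=v)\,v\,\Psi(vz)+o(1).$$
Comparing with the case $v=1$, taken at the point $vz$, we find
$$G(vz)=v^{m-1}G(z)+o(1). \tag{18}$$

Let $c\to\infty$, with $N$ growing sufficiently fast. The functions $G$ are uniformly bounded and Lipschitz on compact subsets of $(0,\infty)$. Pass to a subsequence along which they all converge, together with the quantities
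$$P(k_1,\dots,k_r)=\mathbb E\sum_{\Gamma_1,\dots,\Gamma_r\text{ distinct}}p_{\Gamma_1}^{k_1}\cdots p_{\Gamma_r}^{k_r}.$$

Since $L\ge2$, equation (18) applies to both $v=2$ and $v=3$. The numbers $2^i3^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$. So in the limit $G(z)=G(1)z^{m-1}$. Expanding in powers of $1-z$ gives
$$(\ell+j)!\,P(j+1,k_2,\dots,k_r)=(1-m)_j\,\ell!\,P(1,k_2,\dots,k_r),$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. Applying this to each argument in turn, we get constants $\rho_r$ with
$$P(k_1,\dots,k_r)=\frac{\rho_r}{(k_1+\dots+k_r-1)!}\prod_{i=1}^r(1-m)_{k_i-1}. \tag{19}$$

The left side is the probability that independent solutions are grouped by their clusters into a given partition with block sizes $k_1,\dots,k_r$. These probabilities sum to one over the partitions of each finite set. This determines $\rho_1,\rho_2,\dots$ successively.

For $0<m<1$, the partition probabilities of $\mathrm{PD}(m,0)$ are given by (19) with $\rho_r=m^{r-1}(r-1)!$ [16, Theorem 3.2]. They therefore agree with ours. Convergence of all partition probabilities is equivalent to convergence of the finite-dimensional laws of the ranked weights [16, Theorem 2.3]. This proves the Poisson–Dirichlet limit.

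Finally, (19) gives $P(2)=1-m$. For $m=1$ this shows that the largest weight vanishes. For $m<1$ it gives the overlap law. Two solutions in one cluster agree on a fraction $1-o(1)$ of the coordinates, by Lemma 1. Two solutions in distinct dense clusters agree on a fraction $1/q+o(1)$, by Lemma 2(b). This proves Theorem 2. ∎

## Conclusions

At large connectivity, the Van der Waals description of sparse integer linear systems cannot be extended beyond $L=1$. With three values per variable there is already an equilibrium phase with broken replica symmetry. With four or more values the entropy itself jumps. The solutions are the integer points of a convex polytope, so convexity does not exclude the K-SAT scenario.

The results concern a window of width of order $\kappa/\log c$ in $M/N$. They say nothing about the critical point at moderate $c$ or its exponents. We have not proved that $M_*/N$ converges as $N\to\infty$. The entropy jump and the failure of overlap concentration hold at fixed large $c$, whereas the exact Poisson–Dirichlet law is obtained in the iterated limit. Its validity at fixed $c$ is left open.

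## Appendix: Local limit estimates

**Proof of (14).** Choose representatives of the $k$ clusters and set their coordinates in $D'$ to zero. By Lemmas 1 and 2(b), each pattern $v$ has frequency $\varrho(v)=q^{-k}+o(1)$. The characteristic function of $(t_{\Gamma_1},\dots,t_{\Gamma_k})$ is
$$\exp\Big(-c\sum_v\varrho(v)\,(1-\cos(\theta\cdot v))\Big)+O(c^2/N).$$
The unit vectors are among the patterns, so the main term is at most $e^{-c|\theta|^2/C}$ on $[-\pi,\pi]^k$. Apply Fourier inversion, rescale $\theta$ by $c^{-1/2}$ and use dominated convergence. This shows that $c^{k/2}$ times the probability in (14) converges to the density at $0$ of a centred Gaussian vector whose covariance is the limit in (4).

That vector is $(\frac L2g+\sigma g_i)_{i\le k}$, where $g,g_1,\dots,g_k$ are independent standard normal variables. Conditioning on $g$ shows that its density at $0$ is $\mathbb EQ^k$, with
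$$Q=(2\pi\sigma^2)^{-1/2}\exp\big(-L^2g^2/(8\sigma^2)\big).\qquad∎$$

**Proof of Lemma 3.** We first reduce to product measures by the pinning argument of Montanari [17] and of Raghavendra and Tan [18].

Condition $n\sim\nu$ on its values at the prescribed positions and at $t$ independent uniform positions. Let $h_t$ be the mean conditional entropy of its value at one more uniform position. The sequence $h_t$ is nonincreasing and lies in $[0,\log q]$. For any $T$, some $t\le T$ therefore has $h_t-h_{t+k}\le k\log q/T$. By the chain rule, the joint conditional law at $k$ uniform positions has mean relative entropy at most $k(h_t-h_{t+k})$ with respect to the product of its marginals.

Take $T$ large in terms of $c$, apply Pinsker's inequality, and fix a suitable choice of the $t$ positions. This writes $\nu$ as a mixture of at most $q^{T+2}$ components, each constant at the prescribed positions. Let $\tilde\nu$ be the following experiment: choose a component according to its weight, and draw $x_1,\dots,x_k$ independently from its marginals at $i_1,\dots,i_k$. Then
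$$\mathbb E\Big|\nu\Big\{\sum_l\tau_ln_{i_l}=0\Big\}-\tilde\nu\Big\{\sum_l\tau_lx_l=0\Big\}\Big|\le e^{-c^2}. \tag{20}$$

Components of weight less than $N^{-1/3}$ have vanishing total weight. In each other component, a pair of samples is poor with probability at most $N^{-1/3}$. Put $\vartheta=1/(8q^2)$. The marginals $\nu_i$ of such a component satisfy $\sum_i\nu_i(0)\nu_i(1)\ge2\vartheta N$. So at least $\vartheta N$ positions give probability at least $\vartheta$ to both $0$ and $1$.

At these positions, sample $x_l$ in two stages. With probability $2\vartheta$, declare $l$ *free* and draw $x_l$ uniformly from $\{0,1\}$. Otherwise draw it from the remaining law. Let $f$ be the number of free indices. Let $h$ be the sum $\sum_l\tau_lx_l$ with every free value replaced by $1/2$.

Over the list and the experiment together, $f\ge\vartheta^2c/2$ except with probability $e^{-c/C}$. The random signs are independent of all the other choices. Hoeffding's inequality therefore gives $|h|\le2L+2L\sqrt{cu}$ except with probability $2e^{-u}$.

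For $C_1$ large and $u\le c/C_1$, these two bounds imply $|h|\le f/4$. Also $h+f/2$ is an integer. By Stirling's formula, the free values then make the sum vanish with probability at least
$$f^{-1/2}e^{-C(1+h^2/f)}\ge4c^{-1/2}e^{-C_1u}.$$
By Markov's inequality, outside a set of lists of probability $Ce^{-u}$, both bounds hold with $\tilde\nu$-probability at least $1/2$. For these lists,
$$\tilde\nu\Big\{\sum_l\tau_lx_l=0\Big\}\ge2c^{-1/2}e^{-C_1u}.$$
By (20), replacing $\tilde\nu$ with $\nu$ costs at most $e^{-c^2/2}$, except with probability $e^{-c^2/2}$. Since $C_1u\le c$, the lemma follows. ∎

## References

[1] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *Proc. Natl. Acad. Sci. USA* 104, 2007.

[2] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

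[3] T. Mora and L. Zdeborová. Random subcubes as a toy model for constraint satisfaction problems. arXiv:0710.3804.

[4] V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann and D. Vilenchik. The condensation phase transition in random graph coloring. *Commun. Math. Phys.* 341, 2016.

[5] A. Sly, N. Sun and Y. Zhang. The number of solutions for random regular NAE-SAT. *Probab. Theory Relat. Fields* 182, 2022.

[6] D. Nam, A. Sly and Y. Sohn. One-step replica symmetry breaking of random regular NAE-SAT II. arXiv:2112.00152.

[7] Condensation and counting in random $k$-SAT. arXiv:2612.43793.

[8] S. Colabrese, D. De Martino, L. Leuzzi and E. Marinari. Phase transitions in integer linear problems. arXiv:1705.06303.

[9] D. J. Altschuler, R. Ascoli and W. Perkins. Satisfiability and freezing in random integer programs. arXiv:2610.14085.

[10] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inf. Theory* 48, 2002.

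[11] M. Talagrand. *Mean Field Models for Spin Glasses*, Volume II. Springer, 2011.

[12] E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.* 12, 1999.

[13] E. Abbe and A. Montanari. On the concentration of the number of solutions of random satisfiability formulas. *Random Struct. Algorithms* 45, 2014.

[14] S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31, 1998.

[15] A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.* 33, 2005.

[16] J. Pitman. *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875, Springer, 2006.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

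[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.
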